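\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\operatorname{I}}

\title{Adaptive Identification under Quantized Observations\\ without Knowing the Noise Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best $\ell_1$ predictor of a quantized output depends on the noise only through its median, yet the existing $\ell_1$ algorithm for feedback data needs the whole noise distribution. We show that this knowledge is unnecessary. The conditional distribution function of the noise may be unknown and may change arbitrarily with the past, provided that it has median zero and stays between two known slopes. For arbitrary bounded adapted regressors and thresholds, we construct a recursive algorithm with a state of fixed dimension whose cumulative excess $\ell_1$ loss is $O(\sqrt{n\log n\log\log n})$ almost surely, without any excitation or separation condition. Up to the iterated logarithm, this is optimal even for known Gaussian noise. The parameter error is governed by an excitation measure that counts only samples close to a threshold, and for every deterministic design it matches a two-point lower bound up to logarithmic factors. The size of the state is exponential in the number of parameters, and we prove that exponential memory is necessary for comparable regret. As an application, we obtain the cube-root rate for quantized FIR systems under feedback.
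\end{abstract}

\noindent\textbf{Keywords:} Adaptive identification, Quantized observations, Unknown noise distribution, $\ell_1$ prediction, Non-persistent excitation.

\section{Introduction}

Many systems are seen only through a quantizer. A switching sensor reports on which side of a threshold a signal lies, a communication link carries a few bits per sample, and a court grants or refuses probation \citep{wang2003,zheng2025}. Such data are often generated in a feedback loop, and the noise distribution is rarely known. It is also hard to estimate, since the quantizer hides the residuals and the distribution need not stay the same from one sample to the next.

The $\ell_1$ loss suits this situation. Medians commute with monotone maps, so for noise with median zero the best $\ell_1$ predictor is the quantized noise-free output. \citet{zheng2025} built a recursive algorithm on this fact. For bounded adapted regressors, they proved convergence under the excitation condition of \citet{lai1982}, and vanishing average regret when the signal is separated from the thresholds. Their update, however, evaluates the conditional distribution function of the noise at every step, as does the $\ell_2$ algorithm of \citet{zhang2022}. For binary outputs, their innovation is in fact the usual difference between the output and its predicted mean. This leaves open whether a recursive algorithm can do without the distribution, as the predictor that it is meant to learn does.

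Earlier work answers parts of this question. For independent binary data, the maximum score estimator of \citet{manski1985} uses only the median and converges at the cube-root rate \citep{kim1990}. Recently, \citet{guo2026} extended this rate to binary finite impulse response (FIR) systems with unknown nonstationary noise, for i.i.d.\ inputs that have a density and are independent of the noise. They also gave a recursive algorithm. For arbitrary regressors with a margin, \citet{diakonikolas2024} obtained an efficient online classifier, whose guaranteed error rate is the worst-case noise level and not that of the best predictor. The online estimator of \citet{appel2025} handles general convex sets of distributions with logarithmic error. It keeps one weight for each element of a cover of the model class, so its memory grows polynomially with the horizon. To our knowledge, no algorithm of fixed size was known to identify the parameter, or to approach the best predictor, for general adapted regressors and unknown time-varying noise.

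We construct such an algorithm. It keeps a fixed number of candidate parameters inside an ellipsoid, uses them to detect the times at which the signal is close to a threshold, and shrinks the ellipsoid by regressing the thresholds on the regressors at those times. There are three contributions.
\begin{itemize}
\item We prove regret bounds that require no excitation, no separation and no knowledge of the noise beyond two slope bounds. Up to an iterated logarithm, their growth in time cannot be improved even when the distribution is known.
\item We find the quantity that replaces the smallest eigenvalue of the information matrix when the distribution is unknown. It bounds the error of our algorithm under arbitrary feedback, and it bounds the error of every estimator from below on each deterministic design.
\item We show that the memory, which in our algorithm has a dimension independent of time, must be exponential in the number of parameters for any predictor with comparable regret.
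\end{itemize}

Section~\ref{sec:form} states the model and the assumptions, and Section~\ref{sec:main} gives the algorithm and the theorems. Section~\ref{sec:app} treats FIR systems under feedback, and Section~\ref{sec:conc} lists what remains open. All proofs are in Appendix~\ref{sec:proof}.

\section{Problem Formulation}\label{sec:form}

We use the model of \citet{zheng2025} and change what is assumed about the noise.

\subsection{Quantized Observation Model}

The observations are
\begin{equation}\label{eq:model}
y_{k+1}=S_k(\phi_k\T\theta+\epsilon_{k+1}),\qquad S_k(x)=1+\sum_{j=1}^m\I_{[x>c_{jk}]},\qquad k\ge0.
\end{equation}
Here $\theta\in\R^d$ is unknown, $\phi_k\in\R^d$ is the regressor, $\epsilon_{k+1}$ is the noise, and $c_{1k}\le\dots\le c_{mk}$ are the thresholds. A predictor chooses $\hat y_{k+1}\in\{1,\dots,m+1\}$ from the outputs, regressors and thresholds up to time $k$, and pays $|y_{k+1}-\hat y_{k+1}|$.

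\subsection{Notations and Assumptions}

\noindent\textbf{Notations.} We write $\|x\|$ for the Euclidean norm and $\|x\|_Q^2=x\T Qx$. The $r$th coordinate of $x$ is $x^{(r)}$, and $\partial_r\psi$ is its coefficient in an affine function $\psi$. The projection onto a closed interval $A$ is $\Pi_A$. We fix a filtration $\{\mathcal F_k\}$ and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The standard normal distribution function is $\Phi$. We use the convention $1/0=\infty$ and set
\[
L_n=\log n\,\log\log n,\qquad n\ge16 .
\]

\begin{assumption}\label{as:1}
The thresholds $c_{jk}$ are observed and $\mathcal F_k$-measurable, and $|c_{jk}|\le\Lambda_c$ for a constant $\Lambda_c>0$.
\end{assumption}

\begin{assumption}\label{as:2}
The variables $\phi_k$ and $\epsilon_k$ are $\mathcal F_k$-measurable, and $\|\phi_k\|\le1$.
\end{assumption}

The bound $1$ is a choice of units. Regressors and thresholds may depend in any way on the past, including the internal state of the algorithm.

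\begin{assumption}\label{as:3}
The conditional distribution function $F_{k+1}$ of $\epsilon_{k+1}$ given $\mathcal F_k$ is unknown. There are known constants $0<\alpha\le\beta$ such that, for some constant $H\ge\|\theta\|+\Lambda_c$, almost surely
\begin{equation}\label{eq:sector}
\alpha\le\frac{2F_{k+1}(x)-1}{x}\le\beta,\qquad 0<|x|\le H,\quad k\ge0 .
\end{equation}
We write $\kappa=\beta/\alpha$.
\end{assumption}

\begin{remark}
Suppose that the noise has conditional median zero and a conditional density between $f_{\min}>0$ and $f_{\max}$ on some interval $[-x_0,x_0]$ with $0<x_0\le H$. Then \eqref{eq:sector} holds with $\alpha=2f_{\min}x_0/H$ and $\beta=\max\{2f_{\max},1/x_0\}$. So we keep the two-sided density bounds of \citet{zheng2025} and drop their requirement that $F_{k+1}$ be known. No symmetry, stationarity, independence or moment is assumed, and $F_{k+1}$ may depend on $\phi_k$.
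\end{remark}

By \eqref{eq:sector}, zero is a conditional median of the noise. Hence $\hat y^*_{k+1}=S_k(\phi_k\T\theta)$ minimizes the conditional expected loss. Following \citet{zheng2025}, define the regret and the distance to the thresholds by
\[
R_k=|\hat y^*_{k+1}-\hat y_{k+1}|,\qquad \zeta_k=\min_{1\le j\le m}|\phi_k\T\theta-c_{jk}| .
\]

\begin{definition}
For $\delta>0$, the \emph{threshold excitation} at resolution $\delta$ is
\begin{equation}\label{eq:lambda}
\lambda_n(\delta)=\min_{\|v\|=1}\ \sum_{k<n}(\phi_k\T v)^2\,\I_{[\zeta_k<\delta|\phi_k\T v|]} .
\end{equation}
\end{definition}

A sample counts in direction $v$ if moving $\theta$ by less than $\delta$ along $\pm v$ brings the signal to a threshold. The sum is lower semicontinuous in $v$, so the minimum exists. The function $\lambda_n$ is nondecreasing, and deleting the indicator gives the usual $\lambda_{\min}\{\sum_{k<n}\phi_k\phi_k\T\}$.

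\section{The Main Results}\label{sec:main}

We describe the algorithm, state its guarantees, and then give the lower bounds.

\subsection{Adaptive Algorithm}

Fix $\nu\in(0,1)$ and put
\[
\omega=\frac1{20\kappa\sqrt d},\qquad \gamma=1-\frac1{4d}.
\]
Let $\mathcal G$ be an $\omega$-net of the unit ball of $\R^d$ with $N\le(3/\omega)^d$ points. Divide time into \emph{runs} $n_l\le k<n_{l+1}$, where $n_1=0$ and $n_l=2^{2^l}$ for $l\ge2$. Run $l$ uses the constants
\begin{equation}\label{eq:const}
B_l=32m\log\frac{5d\,4^lN}{\nu},\qquad \rho_l=\frac{4\sqrt{dB_l}}{\alpha}.
\end{equation}
Algorithm~\ref{alg} further divides each run into \emph{stages}, whose lengths depend on the data.

\begin{algorithm}[t]
\caption{The Median-Based Adaptive Algorithm}\label{alg}
\textbf{Step 1 (prediction).} At time $n_l$, set $Q=I$, $q=0$ and open a stage. Opening a stage means setting
\[
\bar\theta=Q^{-1}q,\qquad x_g=\bar\theta+\rho_lQ^{-1/2}g,\quad \pi_g=\tfrac1N\quad(g\in\mathcal G),\qquad \Gamma=0,\quad \xi=0,\quad W=0 .
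\]
At each time $k$ of run $l$, do the following.
\begin{enumerate}
\item[(a)] Put $w_k=\phi_k\T Q^{-1}\phi_k$ and $h_k=\omega\rho_l\sqrt{w_k}$. For $g\in\mathcal G$ and $1\le j\le m$, form the interval
\[
A_{gj}=\bigl\{\Pi_{[-1,1]}(a\tau):\ \alpha\le a\le\beta,\ \ |\tau-(\phi_k\T x_g-c_{jk})|\le h_k\bigr\}.
\]
\item[(b)] Let $p_{jk}$ be the smallest solution in $[-1,1]$ of $p=\sum_g\pi_g\Pi_{A_{gj}}(p)$. Predict
\[
\hat y_{k+1}=1+\sum_{j=1}^m\I_{[p_{jk}>0]} .
\]
\item[(c)] Observe $y_{k+1}$, put $s_{j,k+1}=2\I_{[y_{k+1}>j]}-1$, and update
\[
\pi_g\leftarrow\pi_g\Bigl(1+\frac1{16m}\sum_{j=1}^m\bigl(\Pi_{A_{gj}}(p_{jk})-p_{jk}\bigr)(s_{j,k+1}-p_{jk})\Bigr).
\]
\item[(d)] Call $k$ a \emph{close} time if $|p_{jk}|\le3\beta h_k$ for some $j$. In that case, with $j_k$ the least such $j$, set
\[
\Gamma\leftarrow\Gamma+\phi_k\phi_k\T,\qquad \xi\leftarrow\xi+c_{j_kk}\phi_k,\qquad W\leftarrow W+w_k .
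\]
If now $W\ge1$ and $k+1<n_{l+1}$, set $Q\leftarrow\gamma Q+\Gamma/W$ and $q\leftarrow\gamma q+\xi/W$, and open a new stage at time $k+1$.
\end{enumerate}
\textbf{Step 2 (estimation).} Keep $d$ affine functions on $\R^d$. They start as $\psi_r(x)=x^{(r)}$ and are not reset between runs. Whenever a stage opens, insert each of the $d$ components of
\[
x\longmapsto\rho_l^{-1}Q^{1/2}(x-\bar\theta).
\]
To insert a function $\psi$, do the following for $r=1,\dots,d$: exchange $\psi$ and $\psi_r$ if $|\partial_r\psi|>2|\partial_r\psi_r|$, and then set $\psi\leftarrow\psi-(\partial_r\psi/\partial_r\psi_r)\psi_r$. Discard the constant that remains. The estimate $\theta_k$ solves the triangular system $\psi_1(x)=\dots=\psi_d(x)=0$ held at time $k$.
\end{algorithm}

The algorithm is well defined. The equation in (b) asks for a fixed point of a continuous map of $[-1,1]$ into itself. The factors in (c) lie in $[3/4,5/4]$, and the equation in (b) keeps $\sum_g\pi_g=1$. In Step~2, $\psi_r$ depends only on $x^{(r)},\dots,x^{(d)}$, and $|\partial_r\psi_r|\ge1$. Apart from the clock, the state is determined by $N+O(d^2)$ real numbers. Neither this number nor the work per step depends on $k$.

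\begin{remark}
The interval $A_{gj}$ contains the conditional means of $s_{j,k+1}$ that are possible if $\theta$ is near the candidate $x_g$. Each candidate bets against a forecast $p_{jk}$ that falls outside its interval. This device is not new: it is defensive forecasting \citep{vovk2005}, applied to convex sets of distributions as in \citet{appel2025}. The new part is (d), which lets a net of fixed size serve forever. By the lower slope in \eqref{eq:sector}, a small forecast means that $c_{j_kk}$ is an accurate measurement of $\phi_k\T\theta$, and least squares on these measurements shrinks the ellipsoid. By the upper slope, a large forecast means that the signal is so far from the threshold that the coarse net already predicts correctly. Shrinking ellipsoids are familiar from contextual pricing \citep{cohen2020}, where the learner chooses the threshold. Here it does not.

Step~1 forgets, so Step~2 stores a summary of all past ellipsoids. It plays the role of a streaming coreset for directional width \citep{chan2006} and is a form of Gaussian elimination with pairwise pivoting \citep{sorensen1985}. The prediction comes from Step~1 and need not equal $S_k(\phi_k\T\theta_k)$.
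\end{remark}

\subsection{The Main Theorems}

The first theorem bounds the parameter error $\tilde\theta_n=\theta-\theta_n$.

\begin{theorem}\label{thm:est}
Under Assumptions \ref{as:1}--\ref{as:3}, Algorithm~\ref{alg} satisfies, as $n\to\infty$,
\begin{equation}\label{eq:est}
\|\tilde\theta_n\|^2=O\Bigl(\inf_{\delta>0}\Bigl\{\delta^2+\frac{L_n}{\lambda_n(\delta)}\Bigr\}\Bigr),\quad\text{a.s.}
\end{equation}
In particular, $\theta_n\to\theta$ almost surely on the event that
\begin{equation}\label{eq:exc}
\lim_{n\to\infty}\frac{\log n\,\log\log n}{\lambda_n(\delta)}=0\quad\text{for every }\delta>0 .
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:exc} is the counterpart of the condition $\log\lambda_{\max}=o(\lambda_{\min})$ of \citet{lai1982} and \citet{zheng2025}. The informative samples may be as few as a power of $\log n$, and the algorithm is not told which they are. The constant in \eqref{eq:est} is random, and our bound on it is exponential in $d$.
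\end{remark}

Prediction needs no condition on the data beyond boundedness.

\begin{theorem}\label{thm:reg}
Under Assumptions \ref{as:1}--\ref{as:3}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:reg}
\sum_{k<n}\zeta_k^2R_k=O(L_n),\qquad
\sum_{k<n}\bigl(|y_{k+1}-\hat y_{k+1}|-|y_{k+1}-\hat y^*_{k+1}|\bigr)=O\bigl(\sqrt{nL_n}\bigr),\quad\text{a.s.}
\end{equation}
Moreover, with probability at least $1-\nu$, simultaneously for all $n\ge16$,
\begin{equation}\label{eq:finite}
\sum_{k<n}\zeta_k^2R_k\le\frac{1280\,m^2d}{\alpha^2}\,\log_2n\,\Bigl(d\log(60\kappa\sqrt d)+\log\frac{5d(\log_2n)^2}{\nu}\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
Since $R_k\le m$, the first bound in \eqref{eq:reg} gives, uniformly in $\eta>0$,
\[
\sum_{k<n}R_k\le m\sum_{k<n}\I_{[\zeta_k\le\eta]}+O(L_n/\eta^2),\quad\text{a.s.}
\]
Thus $n^{-1}\sum_{k<n}R_k\to0$ under the separation condition $\lim_{\eta\downarrow0}\limsup_n n^{-1}\sum_{k<n}\I_{[\zeta_k\le\eta]}=0$. This is the conclusion of Theorem~2 of \citet{zheng2025}, now with a rate and without the distribution. If $\inf_k\zeta_k>0$, the total regret is $O(L_n)$.
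\end{remark}

We turn to lower bounds. The next theorem shows that threshold excitation is the right measure for each individual design. Let $\mathcal C$ be the class of independent noise sequences whose distribution functions lie between $\Phi(x/2)$ and $\Phi(3x/2)$ at every $x$. Its members satisfy \eqref{eq:sector} with constants that depend only on $H$.

\begin{theorem}\label{thm:lowest}
Fix $\theta$, and fix deterministic regressors and thresholds satisfying Assumptions \ref{as:1} and \ref{as:2}. Call the system with parameter $\theta$ and i.i.d.\ standard normal noise the nominal system.
\begin{enumerate}
\item[(i)] For each $n\ge1$ there is a second system, with a parameter within distance $1$ of $\theta$ and noise in $\mathcal C$, that has the following property. Every estimator based on $y_1,\dots,y_n$ has, under one of the two systems and with probability at least $1/3$, squared error at least
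\[
\frac1{72}\min\Bigl\{1,\ \inf_{\delta>0}\Bigl\{\delta^2+\frac1{\lambda_n(\delta)}\Bigr\}\Bigr\}.
\]
\item[(ii)] If $\sup_n\lambda_n(\delta)<\infty$ for some $\delta>0$, there is a second system of this kind such that no estimator is consistent under both.
\end{enumerate}
\end{theorem}

So \eqref{eq:est} is sharp up to the factor $L_n$ in this two-point sense, and \eqref{eq:exc} is necessary up to the same factor. The regret bounds are nearly optimal even among predictors that know the noise.

\begin{theorem}\label{thm:lowreg}
There is an absolute constant $c_*>0$ with the following property. For each $d$, each sufficiently large $n$ and each predictor, there is a system with $m=1$, $\Lambda_c=1$, $\|\theta\|\le1$, $\|\phi_k\|\le1$ and i.i.d.\ standard normal noise for which the two sums in \eqref{eq:reg} have expectations at least $c_*d\log n$ and $c_*\sqrt{dn\log n}$, respectively.
\end{theorem}

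Finally we consider the size of the state. A predictor with $S\ge1$ bits of memory has a state $Z_k\in\{0,1\}^S$ with $Z_0$ fixed. Its prediction is a function of $(k,Z_k,\phi_k,c_{1k})$, and $Z_{k+1}$ is a function of these and $y_{k+1}$.

\begin{theorem}\label{thm:mem}
Let $d\ge2$, $\kappa\ge16$ and $N_0=\lceil(\kappa/8)^{(d-1)/2}\rceil$. For every predictor with $S$ bits of memory, there is a system satisfying Assumptions \ref{as:1}--\ref{as:3} with $m=1$, $\alpha=1/4$ and $\beta=\kappa/4$, which has a constant threshold, periodic regressors and $\zeta_k\ge2/\kappa$, and for which
\[
\E\sum_{k<N_0^2}R_k\ge\frac14\Bigl\lfloor\frac{N_0}{64S}\Bigr\rfloor .
\]
\end{theorem}

\begin{remark}
On these systems, \eqref{eq:finite} with $\nu=N_0^{-2}$ bounds the same expectation by $O(\kappa^2d^3\log^2(d\kappa))$. A predictor with any bound polynomial in $d$ and $\kappa$ therefore needs $(\kappa/8)^{(d-1)/2}$ bits, up to a polynomial factor. In particular, no recursion of least squares type, with $O(d^2)$ numbers of polynomially many bits each, can satisfy \eqref{eq:finite}. Algorithm~\ref{alg} stores at most $(60\kappa\sqrt d)^d$ weights. This count is in real numbers, as is usual for recursive identification, and we do not analyze rounding.
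\end{remark}

\section{Application to FIR Systems under Feedback}\label{sec:app}

Let $\phi_k=(u_k,\dots,u_{k-d+1})\T$, and suppose that one of the thresholds equals a constant $c$. Assume that for some constants $U,c_0>0$,
\begin{equation}\label{eq:dither}
\Pp(u_k\in A\mid\mathcal F_{k-1})\ge c_0\operatorname{Leb}(A)\quad\text{for all Borel }A\subset(-U,U)\text{ and }k\ge1 .
\end{equation}
For example, $u_k$ may be any feedback signal bounded by $U$ plus an independent dither that is uniform on $[-2U,2U]$.

\begin{corollary}\label{cor:fir}
Suppose that Assumptions \ref{as:1}--\ref{as:3} and \eqref{eq:dither} hold, and that $0<|c|<U\sum_r|\theta^{(r)}|$. Then
\[
\|\tilde\theta_n\|^2=O\Bigl(\Bigl(\frac{\log n\,\log\log n}{n}\Bigr)^{2/3}\Bigr),\quad\text{a.s.}
\]
\end{corollary}

The condition on $c$ is that of \citet{guo2026}. In their open-loop setting, the almost sure squared error bounds are $O((\log n/n)^{2/3})$ for the batch maximum score estimator and $o(n^{-2/3}(\log n)^{1+\varepsilon})$, for every $\varepsilon>0$, for their recursive algorithm. Corollary~\ref{cor:fir} is slightly sharper than the recursive bound and holds in closed loop. On the other hand, their batch result needs only the lower inequality in \eqref{eq:sector}, and their recursion is much cheaper per step.

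\section{Conclusion}\label{sec:conc}

Quantized systems under arbitrary feedback can be identified and predicted by a recursion of fixed dimension when only the median and two slope bounds of the noise are known. Not knowing the distribution costs at most an iterated logarithm in the growth of the worst-case regret. It also confines the information about the parameter to samples near a threshold, and it forces memory that is exponential in $d$.

The results are theoretical, and the algorithm is practical at most for small $d$. We do not know whether the factor $\log\log n$ can be removed with a state of fixed dimension, or what the exact exponent of the necessary memory is.

\appendix
\section{Proof of the Theorems}\label{sec:proof}

Write $t_{jk}=\phi_k\T\theta-c_{jk}$. Taking $x=H$ in \eqref{eq:sector} gives $\alpha H\le1$, so
\begin{equation}\label{eq:bounds}
\|\theta\|\le1/\alpha,\qquad |t_{jk}|\le H\le1/\alpha .
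\end{equation}
We have $y_{k+1}>j$ exactly when $\epsilon_{k+1}>-t_{jk}$. Hence \eqref{eq:sector} gives
\begin{equation}\label{eq:mean}
\mu_{jk}:=\E_k[s_{j,k+1}]=1-2F_{k+1}(-t_{jk})=a_{jk}t_{jk}\quad\text{for some }a_{jk}\in[\alpha,\beta].
\end{equation}
From \eqref{eq:const} we also have, in run $l$,
\begin{equation}\label{eq:h}
h_k^2=\omega^2\rho_l^2w_k=\frac{B_lw_k}{25\beta^2}.
\end{equation}

Call a stage \emph{covered} if $\|\theta-\bar\theta\|_Q\le\rho_l$. In a covered stage, let $g^*$ be the first point of $\mathcal G$, in a fixed order, with $\|x_{g^*}-\theta\|_Q\le\omega\rho_l$. It is determined when the stage opens. At each time $k$ of the stage, the Cauchy--Schwarz inequality gives $|\phi_k\T(x_{g^*}-\theta)|\le h_k$, and so
\begin{equation}\label{eq:contains}
\mu_{jk}\in A_{g^*j},\qquad 1\le j\le m .
\end{equation}
For these times, define $b_k\in\R^m$ by $b_{jk}=\Pi_{A_{g^*j}}(p_{jk})-p_{jk}$.

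The upper bounds rest on five lemmas.

\begin{lemma}\label{lem:count}
Run $l$ has at most $5d\,2^l$ stages.
\end{lemma}

\begin{proof}
When $Q$ is updated, $\operatorname{tr}(Q^{-1}\Gamma)=W$. Since $\gamma^d\ge3/4$,
\[
\det(\gamma Q+\Gamma/W)\ge\gamma^d\det(Q+\Gamma/W)\ge\gamma^d\bigl(1+\operatorname{tr}(Q^{-1}\Gamma)/W\bigr)\det Q\ge\tfrac32\det Q .
\]
Because $W\ge1$ at each update and $\|\phi_k\|\le1$, we have $Q\le(1+n_{l+1})I$ throughout the run. The number of stages is therefore at most $1+d(2^{l+1}+1)\log2/\log(3/2)\le5d\,2^l$.
\end{proof}

\begin{lemma}\label{lem:prob}
For all $l,i\ge1$, the probability that the $i$th stage of run $l$ exists, is covered, and violates
\begin{equation}\label{eq:budget}
\sum_{k\text{ in the stage}}\|b_k\|^2\le B_l
\end{equation}
is at most $\nu/(5d\,4^l)$.
\end{lemma}

\begin{proof}
The stage opens at a stopping time. Condition on the past at that time, and suppose that the stage is covered. At time $k$, the weight $\pi_{g^*}$ is multiplied by $1+X_k$, where
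\[
X_k=\frac1{16m}\sum_jb_{jk}(s_{j,k+1}-p_{jk}),\qquad |X_k|\le\frac14 .
\]
By \eqref{eq:contains} and the definition of a projection, $b_{jk}(\mu_{jk}-p_{jk})\ge b_{jk}^2$. Thus $\E_kX_k\ge\|b_k\|^2/(16m)$. The Cauchy--Schwarz inequality gives $X_k^2\le\|b_k\|^2/(64m)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$,
\[
\E_k\bigl[(1+X_k)^{-1}\bigr]\le1-\frac{\|b_k\|^2}{32m}\le\exp\Bigl(-\frac{\|b_k\|^2}{32m}\Bigr).
\]
Consider the process $(N\pi_{g^*})^{-1}\exp\bigl(\sum\|b_k\|^2/(32m)\bigr)$, where the sum is over the times of the stage processed so far. Stopped after the last weight update of the stage, it is a nonnegative supermartingale with initial value $1$. If \eqref{eq:budget} fails, then, as $\pi_{g^*}\le1$, it exceeds $e^{B_l/(32m)}/N=5d\,4^l/\nu$. The maximal inequality for nonnegative supermartingales completes the proof.
\end{proof}

Let $\mathcal M_k=\{j:\I_{[p_{jk}>0]}\ne\I_{[t_{jk}>0]}\}$ be the set of thresholds at which the forecast has the wrong sign.

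\begin{lemma}\label{lem:point}
The following hold at each time $k$ of a covered stage.
\begin{enumerate}
\item[(i)] If $k$ is close, then $|t_{j_kk}|\le5\kappa h_k+\|b_k\|/\alpha$.
\item[(ii)] If $j\in\mathcal M_k$, then $|t_{jk}|\le2h_k+|b_{jk}|/\alpha$.
\item[(iii)] If $k$ is not close, then $\zeta_k\ge h_k-\|b_k\|/\alpha$, and $|t_{jk}|\le|b_{jk}|/\alpha$ for all $j\in\mathcal M_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$ and drop the indices. The products $a\tau$ in the definition of $A_{g^*j}$ form an interval that contains $\mu\in[-1,1]$. Projecting this interval onto $[-1,1]$ is therefore the same as intersecting it with $[-1,1]$. Hence $p+b=a\tau$ for some $a\in[\alpha,\beta]$ and some $\tau$ with $|\tau-t|\le2h$. It follows that $|t|\le2h+(|p|+|b|)/\alpha$, which gives (i).

Put $\sigma=1$ if $p>0$ and $\sigma=-1$ otherwise. The same representation gives
\[
\sigma t\ge|p|/\beta-|b|/\alpha-2h .
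\]
For $j\in\mathcal M_k$ the left side equals $-|t|$, which gives (ii). If $k$ is not close, then $|p|>3\beta h$, and so $\sigma t\ge h-|b|/\alpha$ for every $j$. Both parts of (iii) follow.
\end{proof}

Call a run \emph{regular} if all its stages are covered and satisfy \eqref{eq:budget}.

\begin{lemma}\label{lem:regular}
Run $l$ is regular with probability at least $1-\nu2^{-l}$. Consequently, all runs are regular with probability at least $1-\nu$, and almost surely all but finitely many runs are regular.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:count} and \ref{lem:prob}, with probability at least $1-\nu2^{-l}$ every covered stage of run $l$ satisfies \eqref{eq:budget}. We show that on this event every stage is covered.

Let $V(x)=\|x\|^2$ at the start of the run. Whenever $Q$ is updated, replace $V(x)$ by
\[
\gamma V(x)+\frac1W\sum_{k\text{ close}}(\phi_k\T x-c_{j_kk})^2 ,
\]
where the sum is over the stage that has just ended. In each stage, $V$ is nonnegative and equals $x\T Qx-2q\T x$ plus a constant. Thus $V(x)=\|x-\bar\theta\|_Q^2+V(\bar\theta)\ge\|x-\bar\theta\|_Q^2$, and it suffices to prove $V(\theta)\le\rho_l^2$.

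This holds in the first stage by \eqref{eq:bounds}. Suppose that it holds in a stage that ends with an update. That stage is covered, so it satisfies \eqref{eq:budget}. By Lemma~\ref{lem:point}(i), \eqref{eq:h} and $W=\sum_{k\text{ close}}w_k\ge1$,
\[
\frac1W\sum_{k\text{ close}}t_{j_kk}^2\le50\kappa^2\omega^2\rho_l^2+\frac{2B_l}{\alpha^2}=\frac{\rho_l^2}{8d}+\frac{\rho_l^2}{8d}=(1-\gamma)\rho_l^2 .
\]
Hence $V(\theta)\le\rho_l^2$ in the next stage as well. The remaining claims follow from the union bound and the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{lem:pivot}
Let $\mathcal L$ consist of the $d$ coordinate functions and all functions inserted in Step~2 up to time $n$. If $|\psi(\theta)|\le M$ for all $\psi\in\mathcal L$, then $|\psi(\theta_n)|\le15^dM$ for all $\psi\in\mathcal L$.
\end{lemma}

\begin{proof}
For $1\le r\le d$, let $\mathcal L_r$ consist of $x^{(r)},\dots,x^{(d)}$ and all functions that have entered iteration $r$ of an insertion. Let $\mathcal L_{d+1}$ be the set of discarded constants. Then $\mathcal L_1=\mathcal L$, and every function that has served as $\psi_r$ belongs to $\mathcal L_r$. The multiplier used in iteration $r$ has modulus at most $2$, and less than $1/2$ after an exchange.

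Each member of $\mathcal L_{r+1}$ either belongs to $\mathcal L_r$ or has the form $\psi-a\psi'$ with $\psi,\psi'\in\mathcal L_r$ and $|a|\le2$. Evaluating at $\theta$ shows that the constants in $\mathcal L_{d+1}$ have modulus at most $3^dM$.

Now put $M_r=\max_{\psi\in\mathcal L_r}|\psi(\theta_n)|$, so that $M_{d+1}\le3^dM$. The current $\psi_r$ vanishes at $\theta_n$. Each earlier $\psi_r$ is a member of $\mathcal L_{r+1}$ plus its successor multiplied by a number of modulus less than $1/2$. By backward induction in time, all of these functions have modulus at most $2M_{r+1}$ at $\theta_n$. Any other member of $\mathcal L_r$ is a member of $\mathcal L_{r+1}$ plus one of these functions multiplied by a number of modulus at most $2$. Hence $M_r\le5M_{r+1}$, and $M_1\le5^d3^dM$.
\end{proof}

We record two consequences. First, $W<1$ before the last time of a stage. So by \eqref{eq:h}, every stage of run $l$ satisfies
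\begin{equation}\label{eq:closesum}
\sum_{k\text{ close, not last}}h_k^2\le\frac{B_l}{25\beta^2}.
\end{equation}
Second, if $n\ge16$ lies in run $l$, then $2^l\le\log_2n$. By Lemma~\ref{lem:count}, at most $10d\log_2n$ stages have been opened up to time $n$. The constant $B_{l'}$ of each of them is at most
\begin{equation}\label{eq:Bn}
\bar B_n:=32m\log\frac{5dN(\log_2n)^2}{\nu}=O(\log\log n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Fix a sample path with finitely many irregular runs. A function inserted in a covered stage satisfies $|\psi(\theta)|\le1$, and there are only finitely many other stages. So the hypothesis of Lemma~\ref{lem:pivot} holds with one finite $M\ge1$ for all $n$, and $|\psi(\theta)-\psi(\theta_n)|\le2\cdot15^dM$ for $\psi\in\mathcal L$. Put $K=2\cdot15^d\sqrt d\,M/\omega$. Then $\|\tilde\theta_n\|_Q\le K\omega\rho_l$ for every stage opened up to time $n$, where $Q$ and $l$ are those of the stage. Using also the coordinate functions, we obtain
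\begin{equation}\label{eq:K}
\|\tilde\theta_n\|\le K,\qquad |\phi_k\T\tilde\theta_n|\le Kh_k\quad\text{for all }k<n .
\end{equation}

Let $\delta>0$, and suppose that $\|\tilde\theta_n\|\ge2K\delta$. Put $v=\tilde\theta_n/\|\tilde\theta_n\|$ and $\mathcal T=\{k<n:\zeta_k<\delta|\phi_k\T v|\}$. By \eqref{eq:lambda} and \eqref{eq:K},
\begin{equation}\label{eq:key}
\|\tilde\theta_n\|^2\lambda_n(\delta)\le\sum_{k\in\mathcal T}(\phi_k\T\tilde\theta_n)^2\le K^2\sum_{k\in\mathcal T}\min\{1,h_k^2\}.
\end{equation}
For $k\in\mathcal T$, \eqref{eq:K} also gives $\zeta_k<h_k/2$. If such a time lies in a regular run and is not close, Lemma~\ref{lem:point}(iii) yields $h_k\le2\|b_k\|/\alpha$. By \eqref{eq:budget} and \eqref{eq:closesum}, a stage of a regular run therefore contributes at most
\[
\frac{4\bar B_n}{\alpha^2}+\frac{\bar B_n}{25\beta^2}+1
\]
to the last sum in \eqref{eq:key}. There are at most $10d\log_2n$ stages, and the irregular runs contain finitely many times. So the right side of \eqref{eq:key} is at most $CL_n$, where $C$ depends on neither $n$ nor $\delta$.

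In all cases, then, $\|\tilde\theta_n\|^2\le4K^2\delta^2+CL_n/\lambda_n(\delta)$ for every $\delta>0$. This is \eqref{eq:est}. Under \eqref{eq:exc}, let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Put $D_k=\sum_{j\in\mathcal M_k}t_{jk}^2$. Since $R_k\le\#\mathcal M_k$, we have $\zeta_k^2R_k\le D_k$. By \eqref{eq:bounds}, $D_k\le m/\alpha^2$ at all times. In a covered stage, Lemma~\ref{lem:point}(ii) and (iii) give
\[
D_k\le8mh_k^2\,\I_{[k\text{ close}]}+2\|b_k\|^2/\alpha^2 .
\]
Use the bound $m/\alpha^2$ at the last time of the stage and this bound at the other times. By \eqref{eq:budget} and \eqref{eq:closesum}, a stage of a regular run $l$ contributes at most
\[
\frac{8mB_l}{25\beta^2}+\frac{2B_l}{\alpha^2}+\frac m{\alpha^2}\le\frac{4mB_l}{\alpha^2}
\]
to $\sum D_k$. If all runs are regular, it follows that $\sum_{k<n}D_k\le40md\alpha^{-2}\bar B_n\log_2n$. Together with Lemma~\ref{lem:regular}, \eqref{eq:Bn} and $N\le(60\kappa\sqrt d)^d$, this proves \eqref{eq:finite}. Finitely many irregular runs add a finite amount, so $\sum_{k<n}D_k=O(L_n)$ almost surely. This proves the first part of \eqref{eq:reg}.

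For the second part, note that
\[
|y_{k+1}-\hat y_{k+1}|\le\sum_j\bigl|\I_{[y_{k+1}>j]}-\I_{[p_{jk}>0]}\bigr|,\qquad
|y_{k+1}-\hat y^*_{k+1}|=\sum_j\bigl|\I_{[y_{k+1}>j]}-\I_{[t_{jk}>0]}\bigr| .
\]
The equality holds because both of its indicators are nonincreasing in $j$. The conditional expectations of the $j$th terms differ by $|\mu_{jk}|$ if $j\in\mathcal M_k$, and agree otherwise. By \eqref{eq:mean} and the optimality of $\hat y^*_{k+1}$,
\[
0\le\E_k\bigl[|y_{k+1}-\hat y_{k+1}|-|y_{k+1}-\hat y^*_{k+1}|\bigr]\le\beta\sum_{j\in\mathcal M_k}|t_{jk}|\le\beta\sqrt{mD_k}.
\]
The sum over $k<n$ is at most $\beta(mn\sum_{k<n}D_k)^{1/2}=O(\sqrt{nL_n})$. The realized sum differs from it by a martingale with bounded increments, which is $O(\sqrt{n\log n})$ almost surely by the Azuma--Hoeffding inequality and the Borel--Cantelli lemma.
\end{proof}

In the lower bounds, KL denotes relative entropy and TV denotes total variation distance. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use that quantization does not increase KL, so shifting the signal by $\Delta$ under standard normal noise costs at most $\Delta^2/2$ per observation.

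\begin{proof}[Proof of Theorem~\ref{thm:lowest}]
Given $\delta\in(0,1]$ and a unit vector $v$, put $\theta'=\theta+\delta v/3$ and $\Delta_k=\delta\phi_k\T v/3$. The second system has parameter $\theta'$ and independent noise. If $\zeta_k<3|\Delta_k|$, its noise at time $k+1$ is standard normal. Otherwise it has distribution function
\[
F'_{k+1}(x)=\Phi\bigl(x+\operatorname{sgn}(\Delta_k)\min\{|\Delta_k|,|x|/2\}\bigr).
\]
The argument of $\Phi$ vanishes at $0$ and has slopes in $[1/2,3/2]$, so this noise belongs to $\mathcal C$. In the second case $|t_{jk}+\Delta_k|\ge2|\Delta_k|$, and hence $F'_{k+1}(-t_{jk}-\Delta_k)=\Phi(-t_{jk})$ for all $j$. Thus $y_{k+1}$ has the same law in both systems at these times. The laws $P_n'$ and $P_n$ of $(y_1,\dots,y_n)$ under the second and the nominal system therefore satisfy
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_n'\|P_n)\le\frac{\delta^2}{18}\sum_{k<n}(\phi_k\T v)^2\,\I_{[\zeta_k<\delta|\phi_k\T v|]} .
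\end{equation}

(i) Let $e_n>0$ be the infimum in the statement. Take $\delta^2=\min\{1,e_n\}/2$, and let $v$ attain \eqref{eq:lambda}. Since $\delta^2+1/\lambda_n(\delta)\ge e_n\ge2\delta^2$, we have $\delta^2\lambda_n(\delta)\le1$. So $\mathrm{TV}(P_n',P_n)\le1/6$. No estimate is at distance less than $\delta/6$ from both $\theta$ and $\theta'$. Under one of the two systems, the squared error is therefore at least $\delta^2/36$ with probability at least $5/12$.

(ii) By monotonicity we may assume $\delta\le1$. For each $n$, consider the set of unit vectors for which the sum in \eqref{eq:KL} is at most $\sup_{n'}\lambda_{n'}(\delta)$. These sets are nonempty and decreasing in $n$, and they are compact by lower semicontinuity. Choose $v$ in their intersection. Then the laws of the infinite output sequences have finite relative entropy, so $P'\ll P$. An estimator that converges to $\theta$ in $P$-probability also converges to $\theta\ne\theta'$ in $P'$-probability.
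\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowreg}]
Put $J=\lfloor\frac13\log_3n\rfloor$, $T=\lfloor n/(dJ)\rfloor$ and $\eta=1/(3\sqrt T)$. Draw independent uniform signs $\sigma_{ri}$ and set
\[
\theta^{(r)}=d^{-1/2}\sum_{i=1}^J\sigma_{ri}3^{-i},\qquad 1\le r\le d .
\]
Then $\|\theta\|\le1/2$. Use $dJ$ blocks of length $T$, indexed by $(r,i)$ in lexicographic order, and set the regressor and the threshold to zero afterwards. In block $(r,i)$, the regressor is $\eta\sqrt d\,3^i$ times the $r$th unit vector, and the threshold is $\eta3^i\sum_{i'<i}\sigma_{ri'}3^{-i'}$. Both are bounded by $1$ for large $n$. In this block,
\[
t_{1k}=\eta\sum_{i'\ge i}\sigma_{ri'}3^{i-i'}
\]
has the sign of $\sigma_{ri}$, and $\zeta_k\ge\eta/2$.

Reversing $\sigma_{ri}$ leaves all regressors and thresholds up to the end of block $(r,i)$ unchanged. Up to that time, it changes the signal only in the blocks $(r,i')$ with $i'\le i$, by $2\eta3^{i'-i}$ in modulus. The relative entropy between the two laws of the data is thus at most $2T\eta^2\sum_{i'\le i}9^{i'-i}\le1/4$, and their total variation distance is less than $1/2$. Averaged over the signs, $R_k=1$ with probability at least $1/4$ at every time of every block. For some choice of signs, the expected number of such times is at least $dJT/4$.

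Each such time contributes at least $\eta^2/4$ to the first sum in \eqref{eq:reg}. It contributes at least $2\Phi(\eta/2)-1\ge\eta/3$ in conditional expectation to the second sum, and no time contributes a negative amount in conditional expectation. The two expectations are therefore at least $dJ/144$ and $dJ\sqrt T/36$, which have the stated orders.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
We embed a version of the hide-and-seek problem of \citet{shamir2014} and follow his information argument.

A maximal $\sqrt{8/\kappa}$-separated subset of the unit ball of $\R^{d-1}$ has at least $N_0$ points, by comparison of volumes. Lifting it to a hemisphere gives unit vectors $z_1,\dots,z_{N_0}\in\R^d$ with $z_i\T z_{i'}\le1-4/\kappa$ for $i\ne i'$. Let the regressors cycle through these vectors, and let the threshold be $1-2/\kappa$. System $0$ has $\theta=0$, and system $i\ge1$ has $\theta=z_i$. In every system, $2/\kappa\le|t_{1k}|\le2$. Let the noise be independent, with $\epsilon_{k+1}$ uniform on $[-2|t_{1k}|,2|t_{1k}|]$. The ratio in \eqref{eq:sector} equals $\min\{1/(2|t_{1k}|),1/|x|\}$, so Assumption~\ref{as:3} holds with $H=2$, $\alpha=1/4$ and $\beta=\kappa/4$.

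Let $P_i$ be the law of system $i$. The outputs are independent. Under $P_0$, each equals $2$ with probability $1/4$, and the best prediction is $1$. Under $P_i$ the same is true except at position $i$ of each period, where the probability is $3/4$ and the best prediction is $2$.

Consider one period and fix the state at its beginning. Let $Y_i$ be its $i$th output and $Z$ the state at its end. Let $u$ and $u'$ be the laws of $Z$ given $Y_i=2$ and given $Y_i=1$. They are the same under $P_0$ and $P_i$, and $Z$ has law $(u+3u')/4$ under $P_0$ and $(3u+u')/4$ under $P_i$. Put $G_i=\sum_z(u(z)-u'(z))^2/(u(z)+u'(z))$, with $0/0=0$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
\mathrm{KL}\bigl((u+3u')/4\,\big\|\,(3u+u')/4\bigr)\le G_i .
\]
Under $P_0$, the conditional probability of $Y_i=2$ given $Z=z$ is $u(z)/(u(z)+3u'(z))$. By Pinsker's inequality, the mutual information under $P_0$ satisfies
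\[
\mathcal I(Z;Y_i)\ge2\sum_z\frac{u(z)+3u'(z)}4\Bigl(\frac{u(z)}{u(z)+3u'(z)}-\frac14\Bigr)^2\ge\frac3{32}G_i .
\]
The $Y_i$ are independent, so $\sum_i\mathcal I(Z;Y_i)\le S\log2$, and hence $\sum_iG_i\le8S$.

Take $T=\lfloor N_0/(64S)\rfloor$ periods, which last at most $N_0^2$ steps. Let $\tau_i$ be the total variation distance between the laws, under $P_0$ and $P_i$, of the sequence of states at the ends of these periods. By the chain rule, the corresponding relative entropies have average at most $8ST/N_0\le1/8$ over $i$. By the inequalities of Pinsker and Jensen, the average of the $\tau_i$ is at most $1/4$.

The prediction at position $i$ of a period is a function of the state at the beginning of the period and its first $i-1$ outputs. These outputs are independent of that state and have the same law under $P_0$ and $P_i$. So the probability of predicting $1$ there differs by at most $\tau_i$ between the two systems. Let $E_i$ be the expected regret of system $i$ over the $T$ periods. Summing over periods and averaging over $i$ gives
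\[
\frac1{N_0}\sum_{i=1}^{N_0}E_i\ge T-\frac{E_0}{N_0}-\frac T4 .
\]
Hence $\max_{i\ge0}E_i\ge T/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fir}]
The hyperplane $\{x:x\T\theta=c\}$ meets the open cube $(-U,U)^d$ and misses the origin. It therefore contains linearly independent points $z_1,\dots,z_d$ of the cube. Choose $r_0>0$ such that the balls of radius $r_0$ around these points lie in the cube and $\max_i|z_i\T v|\ge2r_0$ for all unit vectors $v$. For $0<\eta\le1$, the sets
\[
A_i(\eta)=\{x:\|x-z_i\|\le r_0,\ |x\T\theta-c|<\eta\}
\]
have volume at least a positive constant times $\eta$. Applying \eqref{eq:dither} $d$ times gives a constant $c_1>0$ with $\Pp(\phi_k\in A_i(\eta)\mid\mathcal F_{k-d})\ge c_1\eta$ for $k\ge d$.

Take $\eta_n=(L_n/n)^{1/3}$, and apply the Azuma--Hoeffding inequality along the multiples of $d$. For suitable $c_2,c_3>0$ and large $n$, the probability that fewer than $c_2n\eta_n$ times $k<n$ have $\phi_k\in A_i(\eta_n)$ is at most $\exp(-c_3n\eta_n^2)$. This is summable in $n$. So almost surely, for all large $n$, each $A_i(\eta_n)$ is visited at least $c_2n\eta_n$ times before time $n$.

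Given a unit vector $v$, choose $i$ with $|z_i\T v|\ge2r_0$. At each visit to $A_i(\eta_n)$ we have $|\phi_k\T v|\ge r_0$ and $\zeta_k<\eta_n$. Hence $\lambda_n(\eta_n/r_0)\ge c_2r_0^2n\eta_n$, and Theorem~\ref{thm:est} gives
\[
\|\tilde\theta_n\|^2=O\Bigl(\eta_n^2+\frac{L_n}{n\eta_n}\Bigr)=O\bigl((L_n/n)^{2/3}\bigr),\quad\text{a.s.}\qedhere
\]
\end{proof}

\end{document}
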